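\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\Pn}{\mathbb P_n}

\title{A Short Proof of Double Robustness for Quantile Residual Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantiles of remaining lifetime describe the outlook for patients who have
reached a landmark time. Hong et al.\ (2026) proposed an estimator of their
causal counterparts that is consistent when the censoring model and one of
two further models are correct. We give a short, self-contained proof of this
theorem. One conditional expectation shows that the mean of the estimating
function is an affine function of the residual-life distribution function,
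whichever model is correct. The definition of a quantile then places every
solution between two true quantiles whose levels approach the target level.
The proof needs neither Z-estimation theory nor monotonicity of the estimating
function. We also derive the uniform convergence that the original proof
assumes, and recover both identification formulas of that paper from the same
conditional expectation.

\medskip\noindent
\textbf{Keywords:} Causal inference; Double robustness; Landmark analysis;
Quantile residual life
\end{abstract}

\section{Introduction}

A patient who has come through the most dangerous phase of an illness may ask
how much time remains, and whether treatment changes the answer. Quantiles of
the residual lifetime beyond a landmark $t_0$ answer this question in units of
time. With observational data, their estimation requires adjustment for both
confounding and censoring, and the models used for adjustment may be wrong.

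Augmented inverse probability weighting \citep{rrz} gives partial protection
against such errors. It has been developed for survival curves
\citep[e.g.,][]{bai,westling} and for quantiles of uncensored outcomes
\citep[e.g.,][]{zhang12,sued,cheng}. \citet{hong} applied it to residual-life
quantiles. Their main result, Theorem~2, states that the resulting doubly
robust (DR) estimator is consistent if the censoring distribution is
consistently estimated and either the propensity score model or the outcome
model is correct. More recently, \citet{zhang26} proved consistency of a
different, cross-fitted estimator of marginal survival quantiles. That
estimator also tolerates a wrong censoring model when the outcome model is
correct, and its analysis assumes bounded inverse weights and a compact search
interval.

The proof of \citet{hong} checks that the population estimating function
vanishes at the true quantile, with a separate calculation for each correct
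model. It then invokes the theory of nonsmooth Z-estimators, assuming a unique
root and regularity conditions such as monotonicity and uniform convergence.
These conditions are not verified, and the sample estimating function need not
be monotone.

We instead keep the whole population function and use the fact that it is a
rescaled, shifted distribution function. It can therefore be inverted
directly, and the proof reduces to two displays, \eqref{eq:mean} and
\eqref{eq:sandwich}. An additional step, which is unnecessary under the
original hypotheses, derives uniform convergence from the ordinary law of
large numbers.

The individual devices are known. Inverse censoring weights go back at least
to \citet{koul}, and the product form of the bias is standard for means
\citep{lunceford,bang}. The inversion follows the textbook treatment of sample
quantiles \citep[Section~2.3]{serfling}. In the additional step, the split into
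monotone pieces follows \citet{sued}, who use it for uncensored data, and the
partition argument is that of the Glivenko--Cantelli theorem
\citep[Chapter~19]{vdv}. Our contribution is to combine them into a direct
proof for this estimator. No result of these papers is used without proof.

Section~\ref{sec:frame} gives the assumptions and the basic identity.
Section~\ref{sec:est} states the main theorem, Section~\ref{sec:ps} treats the
always-survivor quantile, and Section~\ref{sec:disc} discusses the scope of the
argument. The proofs are in Appendices~\ref{app:id}--\ref{app:ps}.
Appendix~\ref{app:ex} shows why the censoring assumption must be read as it is
here. Theorems are numbered as in \citet{hong}.

\section{Causal framework}\label{sec:frame}

\subsection{Setup and estimand}

We observe $n$ independent copies of $O=(X,A,Y,\Delta)$. Here $X$ is a vector
of covariates, $A$ is a binary treatment, $Y=\min(T,C)$ and $\Delta=I(T\le C)$,
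for an event time $T$ and a censoring time $C$. Fix an arm $a$, a landmark
$t_0>0$ and a level $\tau\in(0,1)$; we mostly omit them from the notation. Let
$T_a<\infty$ be the potential event time, with $p=P(T_a>t_0)>0$. For real $r$
and $u$, put
\[
F(r)=P(T_a\le t_0+r\mid T_a>t_0),\qquad q(u)=\inf\{r\ge0:F(r)\ge u\},
\]
where $\inf\emptyset=\infty$. The target is $q(\tau)$. Its difference between
the two arms is the Observed Survivor Quantile Contrast (OSQC) of
\citet{hong}. The nuisance functions are
\[
e(X)=P(A=a\mid X),\quad G(t\mid X)=P(C\ge t\mid A=a,X),\quad
\mu(t\mid X)=P(T>t\mid A=a,X).
\]
Let $\Theta$, equal to $[0,b]$ or $[0,\infty)$, be the range of residual times
covered by follow-up.

\subsection{Assumptions}

\begin{assumption}[Consistency]\label{a:cons}
$T=T_a$ on the event $\{A=a\}$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
Almost surely, $e(X)>0$ and $G(t_0+\theta\mid X)>0$ for all $\theta\in\Theta$.
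\end{assumption}

\begin{assumption}[Exchangeability]\label{a:exch}
$T_a$ and $A$ are independent given $X$.
\end{assumption}

\begin{assumption}[Independent censoring]\label{a:cens}
Given $A=a$ and $X$, the times $T$ and $C$ are independent, and $C$ has no atom
at $t_0$.
\end{assumption}

\citet{hong} require $G>0$ on the support of $Y$. This gives
Assumption~\ref{a:pos} up to the end of follow-up, and with
$\Theta=[0,\infty)$ when that support is unbounded. We do not require $e$ or
$G$ to be bounded away from zero.

\begin{remark*}[The meaning of independent censoring]
The independence in Assumption~\ref{a:cens} is the one specified in Figure~1 of
\citet{hong} and in the sequel by \citet{bae}. The formula displayed as
Assumption~4 in \citet{hong} is weaker: it asks only that $\{T_a\ge t\}$ and
$\{C_a\ge t\}$ be independent given $X$ at each common time $t$. With that
formula alone their theorem is false, as it is when $C$ has an atom at $t_0$
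(Appendix~\ref{app:ex}). Our reading loses nothing that their proof covers. We
use Assumption~\ref{a:cens} only to derive the two censoring-weight identities
that their proof takes as known.
\end{remark*}

\subsection{Identification}

For $\theta\in\Theta$, define
\begin{gather*}
D_\theta=\frac{I(t_0<Y\le t_0+\theta,\ \Delta=1)}{G(Y\mid X)},\qquad
B=\frac{I(Y>t_0)}{G(t_0\mid X)},\\
H_\theta=D_\theta-\tau B,\qquad
m_\theta=(1-\tau)\mu(t_0\mid X)-\mu(t_0+\theta\mid X).
\end{gather*}

\begin{lemma}[Conditional means]\label{lem}
Under Assumptions~\ref{a:cons}--\ref{a:cens}, we have
$\mu(t\mid X)=P(T_a>t\mid X)$ and, for $\theta\in\Theta$,
\begin{equation}\label{eq:DB}
E(D_\theta\mid A=a,X)=\mu(t_0\mid X)-\mu(t_0+\theta\mid X),\qquad
E(B\mid A=a,X)=\mu(t_0\mid X).
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
E\{I(A=a)H_\theta\mid X\}=e(X)\,m_\theta,\qquad
E(m_\theta)=p\{F(\theta)-\tau\}.
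\end{equation}
\end{lemma}

Each of the three theorems comes from weighting these identities by a function
of $X$. The weight $1/e(X)$ gives the first.

\begin{theorem}[Identification]\label{thm:id}
Under Assumptions~\ref{a:cons}--\ref{a:cens}, for every $r\in\Theta$,
\[
F(r)=\frac{E\{I(A=a)D_r/e(X)\}}{E\{I(A=a)B/e(X)\}}.
\]
\end{theorem}

Appendix~\ref{app:id} proves both statements.

\section{Estimation and Consistency}\label{sec:est}

\subsection{The DR estimator}

Let $\widehat e$, $\widehat G$ and $\widehat\mu$ be fitted nuisance functions,
where $\widehat\mu(\cdot\mid X)$ is a survival function. They may be fitted on
the analysis sample itself. Substituting them gives $\widehat H_\theta$,
$\widehat m_\theta$ and $\widehat W=I(A=a)/\widehat e(X)$. With $\Pn$ denoting
the sample average, the DR estimating function of \citet{hong} is
\[
U_n(\theta)=\Pn\bigl\{\widehat W\widehat H_\theta
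+(1-\widehat W)\widehat m_\theta\bigr\}.
\]
This function has jumps, and it can decrease. For example, suppose that there
are no covariates, $\widehat e=1/2$, $\widehat\mu$ is strictly decreasing, and
more than half of the sample is in arm $a$. Then $U_n$ decreases strictly
between event times.

We therefore interpret the equation $U_n\approx0$ broadly. Call
$\widehat q\in\Theta$ a \emph{solution with tolerance $\rho_n>0$} if every
neighborhood of $\widehat q$ contains points $s,s'\in\Theta$ with
\begin{equation}\label{eq:sol}
U_n(s)<\rho_n,\qquad U_n(s')>-\rho_n .
\end{equation}
Taking $s=s'=\widehat q$ covers exact and approximate roots. Every point at
which $U_n$ changes sign is also a solution.

\subsection{Double robustness}

Let $e^\dagger>0$ and the survival function $\mu^\dagger$ be the limits of the
two working models, either of which may be misspecified. Define
$m^\dagger_\theta$ from $\mu^\dagger$ as $m_\theta$ was defined from $\mu$, and
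put
\[
W=I(A=a)/e^\dagger(X),\qquad
\psi_\theta=WH_\theta+(1-W)m^\dagger_\theta .
\]
The next assumption specifies how $(\widehat e,\widehat\mu,\widehat G)$
converges to $(e^\dagger,\mu^\dagger,G)$. The censoring limit is the true $G$.

\begin{assumption}[Convergence of the fits]\label{a:fit}
At least one of the following holds.
\begin{enumerate}
\item[(a)] Each $\psi_\theta$ is integrable, and
$\sup_{\theta\in\Theta}|U_n(\theta)-E\psi_\theta|=o_p(1)$.
\item[(b)] $E(W)<\infty$, and the fitted weights and predictions converge on
average:
\[
\Pn|\widehat W-W|
+\sup_{\theta\in\Theta}\Pn|\widehat W\widehat H_\theta-WH_\theta|
+\sup_{\theta\in\Theta}\Pn|\widehat m_\theta-m^\dagger_\theta|=o_p(1).
\]
\end{enumerate}
\end{assumption}

Condition (a) is the uniform convergence assumed by \citet{hong}. Condition (b)
concerns only the errors of the nuisance fits, and we show that it implies (a).
The requirement $E(W)<\infty$ is automatic if $e^\dagger=e$ or if $e^\dagger$
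is bounded away from zero. Given that requirement, (b) holds whenever
$\widehat e/e^\dagger\to1$, $\widehat G/G\to1$ and
$\widehat\mu-\mu^\dagger\to0$ uniformly in probability.

\begin{theorem}[Double Robustness]\label{thm:dr}
Let Assumptions~\ref{a:cons}--\ref{a:fit} hold, and let $F(\theta)=\tau$ have
at most one root. Suppose that $e^\dagger=e$ or $\mu^\dagger=\mu$. If, with
probability tending to one, $\widehat q$ is a solution with tolerance
$\rho_n=o_p(1)$, then
\[
\widehat q\longrightarrow q(\tau)\quad\text{in probability}.
\]
If $\Theta$ contains a point larger than $q(\tau)$, then
$\inf\{\theta\in\Theta:U_n(\theta)\ge0\}$ is such an estimator.
\end{theorem}

The proof is in Appendix~\ref{app:dr}. Applying the theorem to each arm gives
consistency for the OSQC. Uniqueness of the root is also assumed in the
original proof. Our version additionally allows $F$ to jump over $\tau$.

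\section{Supplementary Result: The Always-Survivor Quantile}\label{sec:ps}

Lemma~\ref{lem} also gives the moment equation for the principal survivor
quantile of \citet{hong}, which uses principal-score weights \citep{ding}. For
$j=0,1$, write $S_j=I(T_j>t_0)$ and $\pi_j=P(S_j=1\mid X)$, and suppose that
$P(S_0=1)>0$. Put $w_0=1$ and $w_1=\pi_0/\pi_1$, with $0/0=0$.

\begin{assumption}[Monotonicity and principal ignorability]\label{a:ps}
Almost surely $S_0\le S_1$, and $T_1$ has the same law given $(S_0=S_1=1,X)$ as
given $(S_1=1,X)$.
\end{assumption}

\begin{theorem}[Identification among always-survivors]\label{thm:ps}
Let $F^{PS}(r)=P(T_a\le t_0+r\mid S_0=S_1=1)$. Under
Assumptions~\ref{a:cons}--\ref{a:cens} and~\ref{a:ps}, for every
$\theta\in\Theta$,
\begin{equation}\label{eq:ps}
E\left\{w_a\frac{I(A=a)}{e(X)}H_\theta\right\}
=P(S_0=1)\{F^{PS}(\theta)-\tau\}.
\end{equation}
\end{theorem}

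Thus the moment equation has the same roots in $\Theta$ as
$F^{PS}(\theta)=\tau$. If the $\tau$-quantile of $F^{PS}$ lies in $\Theta$, it
is the first point at which the left side of \eqref{eq:ps} is nonnegative.
Appendix~\ref{app:ps} contains the proof.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:dr} uses monotonicity only of $F$ and of the
separate terms of $\psi_\theta$, where it is automatic. It therefore applies to
every solution of the sample equation, however many there are. It requires no
density, no compact search interval, no sample splitting, and only a first
moment of the weights.

The argument gives consistency only. Asymptotic normality and validity of the
bootstrap need further conditions, which we do not study. Convergence of a
particular nuisance estimator remains a hypothesis, as in the original theorem.
Finally, when times are recorded in whole days, censoring may occur exactly at
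the landmark. The denominator of $B$ should then be $P(C>t_0\mid A=a,X)$, and
with that change the proofs need no restriction on atoms.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem} and Theorem~\ref{thm:id}: Identification}
\label{app:id}

By Assumptions~\ref{a:cons} and~\ref{a:exch}, the law of $T$ given $(A=a,X)$ is
the law of $T_a$ given $X$. Hence $\mu(t\mid X)=P(T_a>t\mid X)$. Next, write
\[
D_\theta=I(t_0<T\le t_0+\theta)\,\frac{I(C\ge T)}{G(T\mid X)},\qquad
B=I(T>t_0)\,\frac{I(C>t_0)}{G(t_0\mid X)}.
\]
By Assumptions~\ref{a:pos} and~\ref{a:cens}, each fraction has mean one given
$(A=a,X,T)$ wherever the indicator before it is nonzero. This proves
\eqref{eq:DB}, and \eqref{eq:key} follows by linearity. By \eqref{eq:DB}, the
numerator in Theorem~\ref{thm:id} is $pF(r)$ and the denominator is $p$. \qed

\section{Proof of Theorem~\ref{thm:dr}: Double Robustness}\label{app:dr}

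Steps 1 and 2 prove the theorem under Assumption~\ref{a:fit}(a), the setting of
\citet{hong}. Step 3 shows that (b) implies (a).

\paragraph{Step 1: Compute the mean.}
By \eqref{eq:key},
\begin{equation}\label{eq:mean}
E(\psi_\theta\mid X)
=m_\theta+\Bigl\{1-\frac{e(X)}{e^\dagger(X)}\Bigr\}
(m^\dagger_\theta-m_\theta)=m_\theta,
\end{equation}
because one of the two factors vanishes. Hence
$E\psi_\theta=p\{F(\theta)-\tau\}$ for all $\theta\in\Theta$.

\paragraph{Step 2: Invert.}
Put $\varepsilon_n=\{\rho_n+\sup_{\theta\in\Theta}|U_n(\theta)-E\psi_\theta|\}/p$,
so that $\varepsilon_n=o_p(1)$. By Step 1, the points in \eqref{eq:sol} satisfy
$F(s)<\tau+\varepsilon_n$ and $F(s')>\tau-\varepsilon_n$. The definition of $q$
gives $s\le q(\tau+\varepsilon_n)$ and $s'\ge q(\tau-\varepsilon_n)$. Since $s$
and $s'$ can be taken arbitrarily close to $\widehat q$,
\begin{equation}\label{eq:sandwich}
q(\tau-\varepsilon_n)\le\widehat q\le q(\tau+\varepsilon_n).
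\end{equation}
For every $\delta>0$ we have $F(q(\tau)-\delta)<\tau<F(q(\tau)+\delta)$. The
first inequality holds by definition, and if the second failed, $F$ would equal
$\tau$ on an interval. Once $\varepsilon_n$ is smaller than both gaps, both
ends of \eqref{eq:sandwich} are within $\delta$ of $q(\tau)$. This proves
consistency.

For the last assertion, take $\theta_1\in\Theta$ with $\theta_1>q(\tau)$. Then
$F(0)=0<\tau<F(\theta_1)$, so $U_n(0)<0<U_n(\theta_1)$ with probability tending
to one. On that event, $\inf\{\theta\in\Theta:U_n(\theta)\ge0\}$ is a solution
with every positive tolerance.

\paragraph{Step 3: Derive (a) from (b).}
Write $\psi_\theta=WH_\theta+m^\dagger_\theta-Wm^\dagger_\theta$, and let
$V_\theta$ be any one of $WH_\theta$, $m^\dagger_\theta$ and
$Wm^\dagger_\theta$. Then $V_\theta$ is nondecreasing in $\theta$. Also
$E\sup_\theta|V_\theta|<\infty$, because $|m^\dagger_\theta|\le1$ and, by
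\eqref{eq:DB} and monotone convergence,
\begin{equation}\label{eq:env}
E\{W(B+\sup\nolimits_\theta D_\theta)\}\le2E(W)<\infty .
\end{equation}
Fix $\delta>0$. The nonempty sets
$J=\{\theta\in\Theta:k\delta\le EV_\theta<(k+1)\delta\}$, $k\in\mathbb Z$, are
finitely many intervals covering $\Theta$. For $\theta\in J$,
\[
\Pn\inf_{s\in J}V_s\le\Pn V_\theta\le\Pn\sup_{s\in J}V_s .
\]
By the strong law of large numbers, the two outer terms converge to their
means. These means lie in $[k\delta,(k+1)\delta]$, by dominated convergence
along monotone sequences in $J$. Therefore
$\limsup_n\sup_\theta|\Pn V_\theta-EV_\theta|\le\delta$ almost surely. Since
$\delta$ is arbitrary, $\sup_\theta|\Pn\psi_\theta-E\psi_\theta|\to0$ almost
surely.

It remains to insert the fits. Since $|\widehat m_\theta|\le1$ and
$|m^\dagger_\theta|\le1$, for every $K>0$,
\begin{align*}
|U_n(\theta)-\Pn\psi_\theta|
&\le\Pn|\widehat W\widehat H_\theta-WH_\theta|+\Pn|\widehat W-W|
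+K\,\Pn|\widehat m_\theta-m^\dagger_\theta|\\
&\quad+2\,\Pn\{(1+W)I(1+W>K)\}.
\end{align*}
By (b), the first three terms are $o_p(1)$ uniformly in $\theta$. The last term
converges to its mean, which tends to zero as $K\to\infty$. This proves (a).
\qed

\medskip
The sufficient condition stated after Assumption~\ref{a:fit} also follows from
\eqref{eq:env}. Under it, the first two terms of (b) are at most
$o_p(1)\,\Pn\{W(1+B+\sup_\theta D_\theta)\}$, and the third is at most
$2\sup|\widehat\mu-\mu^\dagger|$.

\section{Proof of Theorem~\ref{thm:ps}: Identification among Always-Survivors}
\label{app:ps}

Put $Z=I(T_a\le t_0+\theta)-\tau$. By Lemma~\ref{lem},
$m_\theta=E(S_aZ\mid X)$, and the left side of \eqref{eq:ps} equals
\[
E(w_am_\theta)=E\{\pi_0\,E(Z\mid S_a=1,X)\}.
\]
By monotonicity, the always-survivor stratum is $\{S_0=1\}$. Where $\pi_0>0$,
we may replace the condition $S_a=1$ by $S_0=1$. This is trivial for $a=0$ and
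is principal ignorability for $a=1$. The result is $E(S_0Z)$, which is the
right side of \eqref{eq:ps}. \qed

\section{Counterexamples under Weaker Censoring Assumptions}\label{app:ex}

This appendix is not used in the proofs. In both examples there are no
covariates, treatment has no effect on $T$ or $C$, and $A$ is a fair coin
independent of $(T,C)$. The estimator uses the true nuisance functions. The
weights are bounded, so the partition argument of Step 3 shows that
$U_n(\theta)$ converges uniformly to $E\psi_\theta=EH_\theta$. Both examples
satisfy Assumptions~1--4 as displayed in \citet{hong}.

\subsection{Independence at common times only}

Let $Q_{jk}=(j-1,j)\times(k-1,k)$. Let $\kappa$ equal $1$ on
$Q_{12}\cup Q_{23}\cup Q_{31}$, equal $-1$ on $Q_{21}\cup Q_{32}\cup Q_{13}$,
and vanish elsewhere. Give $(T-t_0,C-t_0)$ the density $(1+\kappa)/12$ on
$(0,3)\times(0,4)$, and take $\Theta=[0,3]$.

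The function $\kappa$ integrates to zero in each variable, so both marginals
are uniform. It is antisymmetric, so it integrates to zero over every set
$[r,\infty)^2$. Hence $P(T\ge t,C\ge t)=P(T\ge t)P(C\ge t)$ for all $t$.

Here $G(t_0+r)=(4-r)/4$. The probability $P(C\ge T\mid T=t_0+r)$ agrees with
this for $r\in(0,1)\cup(2,3)$, but equals $(5-r)/4$ for $r\in(1,2)$. Thus
$EH_\theta$ is continuous and strictly increasing on $\Theta$, and
\[
EH_\theta=\frac\theta3+\frac13\log\frac{3}{4-\theta}-\tau,
\qquad 1\le\theta\le2 .
\]
For $\tau=1/2$ its root lies in $(1,3/2)$. The estimator converges to that
root, whereas the true median is $3/2$.

\subsection{Censoring at the landmark}

Let $T-t_0$ be uniform on $(0,1)$, and take $\Theta=[0,1]$. Independently, let
$C$ equal $t_0$ or $t_0+1$ with probability $1/2$ each. Then
$ED_\theta=\theta$. However, $G(t_0)=1$, so $EB=1/2$ and
$EH_\theta=\theta-\tau/2$. The estimator converges to $\tau/2$, whereas
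$q(\tau)=\tau$.

\end{document}
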